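# A Direct Proof of Asymptotic Normality for Covariate-Adjusted Intention-to-Treat Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rubin and van der Laan (2008) showed that a covariate-adjusted difference in means remains asymptotically Gaussian when the adjustment is fit from the same data, provided the fit converges in $L^2$ and lies in a Donsker class. Their proof, like the textbook alternative, depends on the continuity theory of empirical and Gaussian processes. We prove the result from the definition of a Donsker class, with a single inequality that bounds the error of the random fit through the errors of finitely many fixed functions. No assumption is added, and a symmetry assumption on the fit is dropped. We also derive the accompanying efficiency results from one quadratic identity, correcting a misprinted constant.

## 1 The Randomized Experiment

Suppose that $n$ subjects have covariates and counterfactual outcomes $(W_i,Y_{i,T},Y_{i,C})$, which are i.i.d. copies of $(W,Y_T,Y_C)$, with $E[Y_T^2]$ and $E[Y_C^2]$ finite. Independently of these data, a uniformly chosen set of $m_n$ subjects is treated, where $0<m_n<n$. Write $\Delta_i$ for the treatment indicator and $\pi_n=m_n/n$ for the treated fraction. We observe $(W_i,\Delta_i,Y_i)$, where

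$$Y_i=\Delta_iY_{i,T}+(1-\Delta_i)Y_{i,C},$$

and let $(W,\Delta,Y)$ denote a generic observation. The target is the intention-to-treat parameter

$$\mu=E[Y_T]-E[Y_C]=\mu_T-\mu_C.$$

Let $P_W$ be the law of $W$, and $\|\cdot\|_2$ the norm of $L^2(P_W)$. Every adjustment function $Q$ below is measurable with $\|Q\|_2<\infty$, and fitted functions have these properties with probability one.

## 2 Fixed and Fitted Adjustments

Rubin and van der Laan (2008) study the difference between the mean residuals of the two arms,

$$\mu_{n,Q}=\frac1n\sum_{i=1}^n\Big(\frac{\Delta_i}{\pi_n}-\frac{1-\Delta_i}{1-\pi_n}\Big)\big(Y_i-Q(W_i)\big).$$

Their theory consists of three lemmas, of which the second is the main result. We keep their numbering and prove all three in the appendix. For $0<p<1$, put

$$\sigma^2(Q,p)=\frac{\operatorname{Var}(Y_T-Q(W))}{p}+\frac{\operatorname{Var}(Y_C-Q(W))}{1-p}.$$

**Lemma 1.** *For fixed $Q$, the variable $\sqrt n(\mu_{n,Q}-\mu)$ has mean zero and variance $\sigma^2(Q,\pi_n)$. If $\pi_n\to\pi\in(0,1)$, it converges in law to $N(0,\sigma^2(Q,\pi))$.*

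To allow a fitted $Q$, we recall a definition (van der Vaart and Wellner, 1996, Section 2.1). The empirical process of $k$ independent covariates, realized as coordinates on a product space, is

$$\mathbb G_kQ=k^{-1/2}\sum_{i=1}^k\Big(Q(W_i)-\int Q\,dP_W\Big).$$

For a class $\mathcal Q_0$, let $\ell^\infty(\mathcal Q_0)$ be the space of bounded maps $z:\mathcal Q_0\to\mathbb R$, with the supremum norm $\|\cdot\|_\infty$. We call such maps paths. The class is *$P_W$-Donsker* if $\mathbb G_k$ takes values in this space and there is a tight Borel random element $G$ of the space such that

$$E^*[h(\mathbb G_k)]\to E[h(G)]\quad\text{for all bounded continuous }h:\ell^\infty(\mathcal Q_0)\to\mathbb R.\tag{1}$$

Tightness means that compact sets contain $G$ with probability arbitrarily close to one. The symbols $E^*$ and $P^*$ denote outer expectation and probability, and convergence of nonmeasurable quantities is understood in the outer sense.

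**Lemma 2 (main result).** *Let $\pi_n\to\pi\in(0,1)$, and let $Q_n$ be a function built from the observed data. Suppose there are a fixed function $Q_0$ and a $P_W$-Donsker class $\mathcal Q_0$ for which*

$$\|Q_n-Q_0\|_2\to0\ \text{ in probability},\qquad P^*(Q_n\notin\mathcal Q_0)\to0.\tag{2}$$

*Then $\sqrt n(\mu_{n,Q_n}-\mu_{n,Q_0})\to0$ in probability, and*

$$\sqrt n(\mu_{n,Q_n}-\mu)\to N(0,\sigma^2(Q_0,\pi))\quad\text{in law.}$$

No rate is required in (2), and $Q_0$ need not belong to $\mathcal Q_0$. The original statement also asks that $Q_n$ be invariant under permutations of the observations, which we do not need.

The idea of the proof is as follows. By tightness, the empirical process is usually close to one of $N$ nonrandom paths. Within a small $L^2$ ball around $Q_0$, mark one function where each path is nearly largest and one where it is nearly smallest. Up to a small error, the value of the process at $Q_n$ lies between its values at two marked functions. The marked functions are not random, so a variance calculation controls them. There are at most $2N$ of them, however small we make the ball.

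## 3 Which Adjustment Has the Smallest Variance?

Empirical efficiency maximization selects $Q$ by estimating and minimizing the weighted error

$$MSE(Q,p)=\frac{E|Y_T-Q(W)|^2}{p}+\frac{E|Y_C-Q(W)|^2}{1-p}$$

at $p=\pi_n$. Since $\Delta$ has mean $\pi_n$ and is independent of $(W,Y_T,Y_C)$, this criterion has the observable form

$$MSE(Q,\pi_n)=E\Big[\Big(\frac{\Delta}{\pi_n^2}+\frac{1-\Delta}{(1-\pi_n)^2}\Big)|Y-Q(W)|^2\Big].$$

Splitting each second moment into a variance and a squared mean gives

$$MSE(Q,p)=\sigma^2(Q,p)+\frac{(\mu_T-E[Q(W)])^2}{p}+\frac{(\mu_C-E[Q(W)])^2}{1-p}.\tag{3}$$

These displays recover both expressions for $\sigma^2$ in the original Lemma 1.

**Lemma 3.** *Take $p=\pi_n$ and omit it from the notation $\sigma^2$ and $MSE$. Let $c_0=(1-p)\mu_T+p\mu_C$.*

(A) *Adding a constant to $Q$ changes neither $\mu_{n,Q}$ nor $\sigma^2(Q)$.*

(B) *The constant $c=c_0-E[Q(W)]$ minimizes $MSE(Q+c)$, and the minimum is $\sigma^2(Q)+\mu^2$.*

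(C) *We have $MSE(Q)\le MSE(c_0)$ if and only if $MSE(Q)\le MSE(c)$ for all constants $c$. In that case $\sigma^2(Q)$ is at most the unadjusted variance $\sigma^2(0)$.*

(D) *If $Q_1\in\mathcal Q$ and $Q_1+c_1$ minimizes $MSE$ over $\{Q+c:Q\in\mathcal Q,\ c\in\mathbb R\}$, then $Q_1$ minimizes $\sigma^2$ over $\mathcal Q$. Thus, in a class closed under shifts, a minimizer of $MSE$ also minimizes $\sigma^2$.*

(E) *Among all $Q$, the variance $\sigma^2(Q)$ is minimized by*

$$Q^\star(W)=(1-p)E[Y_T|W]+pE[Y_C|W].$$

*This equals $(1-p)E[Y|\Delta=1,W]+pE[Y|\Delta=0,W]$, and is the regression on $W$ of $Y^\star=\big[\frac{(1-p)\Delta}{p}+\frac{p(1-\Delta)}{1-p}\big]Y$.*

The original statements of (B) and (C) print $p\mu_T+(1-p)\mu_C$ in place of $c_0$, although their proofs use $c_0$. To see that the correction is needed, take $p=1/4$, $Y_T=1$ and $Y_C=0$. The printed constant is $1/4$, but $MSE(1/4)=7/3$ exceeds $MSE(3/4)=1$. If $Q(W)$ equals $1/2$ or $1$ with equal probability, then $MSE(Q)=4/3<MSE(1/4)$, yet $\sigma^2(Q)=1/3>0=\sigma^2(0)$.

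## 4 Relationship to Earlier Proofs

### 4.1 Asymptotic Normality

The difficulty in Lemma 2 is to show that the empirical process is negligible at the random argument $Q_n-Q_0$. Rubin and van der Laan obtain this by quoting the asymptotic equicontinuity condition (2.1.8) of van der Vaart and Wellner (1996). The derivation of that condition from (1), in Section 1.5 of the book, has three stages.

1. Tightness yields finite partitions of the class, with small oscillation of the process on each cell.
2. A sequence of these partitions is assembled into a semimetric for which the process is asymptotically equicontinuous.
3. An analysis of the sample paths of the Gaussian limit shows that this semimetric can be replaced by the standard deviation semimetric.

The shortest alternative we know is Lemma 19.24 of van der Vaart (1998), which applies the continuous mapping theorem to the process and the fitted function jointly. It needs the Gaussian limit to have continuous paths in the $L^2$ semimetric, so the same underlying work enters through Theorem 18.14 and Lemma 18.15 of that book. More recently, Bannick et al. (2023) proved asymptotic normality under covariate-adaptive randomization. Their designs are more general, but their result without cross-fitting assumes a uniform entropy bound, and so does not cover every Donsker class.

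Our proof borrows the first step of the classical argument, which is to cover a compact set of paths by finitely many balls. Inequality (7) replaces everything after that step. It requires no partitions, auxiliary semimetric or path continuity, and does not use the fact that $G$ is Gaussian. We have not seen this use of near-extreme points elsewhere, although the negligibility statement it proves is standard.

### 4.2 Efficiency

Our proof of Lemma 3 uses the weighted counterfactual $(1-p)Y_T+pY_C$. This quantity is central to the LOOP estimator of Wu and Gagnon-Bartsch (2018), and identity (8) is an algebraic form of their mean and variance calculation for one subject. The excess variance formula in our proof of (E) appears as Lemma 1 of Najmi and Keselman (2026). For linear $Q$, Lin (2013) discusses the same observation weights under the name "tyranny of the minority." We claim none of these formulas as new.

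## 5 Discussion

Beyond the definition of a Donsker class, the proof of the main result uses only the variance of an i.i.d. sum, Markov's inequality, the univariate central limit theorem and Slutsky's theorem. For a reader willing to take equicontinuity on trust, the original deduction is already brief. The gain here is that a proof of about the same length is complete, with no theorem on empirical or Gaussian processes behind it.

As in the original result, (2) is a hypothesis. Whether a particular nonlinear fitting algorithm satisfies it is a separate question, which we have not addressed.

## Appendix: Proofs of Lemmas 1–3

**Remark on proofs.** List the subjects within each arm in increasing order of index. Given the assignment, the two lists of full data are independent i.i.d. samples of sizes $m_n$ and $n-m_n$. This conditional law does not depend on the assignment, so it is also the unconditional law. The two-sample viewpoint is that of Rubin and van der Laan. Because we stay on the original probability space, $Q_n$ is never recomputed from reordered data, and its symmetry plays no role.

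**Proof of Lemma 1.** By the remark, $\mu_{n,Q}$ is the average of $m_n$ i.i.d. copies of $Y_T-Q(W)$, minus an independent average of $n-m_n$ i.i.d. copies of $Y_C-Q(W)$. Its mean is therefore $\mu$, and its variance is $\sigma^2(Q,\pi_n)/n$. The central limit theorem for each average, together with their independence, gives the limit law. □

**Proof of Lemma 2.** Let $\mathbb G_{T,n}$ and $\mathbb G_{C,n}$ be the empirical processes of the covariates in the two arms. Both are centered at $P_W$, so the centering terms cancel in the identity

$$\sqrt n(\mu_{n,Q_n}-\mu_{n,Q_0})=\frac{\mathbb G_{C,n}(Q_n-Q_0)}{\sqrt{1-\pi_n}}-\frac{\mathbb G_{T,n}(Q_n-Q_0)}{\sqrt{\pi_n}}.\tag{4}$$

Write $H_n$ for either process. By (4), Lemma 1 and Slutsky's theorem, it suffices to show that $H_n(Q_n-Q_0)\to0$ in probability.

Fix $\epsilon\in(0,1)$. Take a compact set containing $G$ with probability at least $1-\epsilon$, and cover it by balls of radius $\epsilon$ with centers $z_1,\dots,z_N\in\ell^\infty(\mathcal Q_0)$. Put $d(z)=\min_j\|z-z_j\|_\infty$. The function $1\wedge d=\min(1,d)$ is bounded and continuous, and both arm sizes tend to infinity, so (1) gives

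$$\limsup_nE^*[1\wedge d(H_n)]\le E[1\wedge d(G)]\le2\epsilon.\tag{5}$$

(To pass from $\mathbb G_k$ to $H_n$, compose a measurable majorant of $1\wedge d(\mathbb G_k)$ with the $k$ covariates of the arm. This gives a majorant of $1\wedge d(H_n)$ with the same mean.)

Let $B=\{Q\in\mathcal Q_0:\|Q-Q_0\|_2\le\epsilon/N\}$. By (2), $P^*(Q_n\notin B)\to0$, and in particular $B$ is nonempty. Each $z_j$ is bounded, so there are nonrandom $Q_j^-,Q_j^+\in B$ such that

$$z_j(Q_j^-)-\epsilon\le z_j(Q)\le z_j(Q_j^+)+\epsilon\quad\text{for all }Q\in B.$$

At any sample point, take a center $z_j$ nearest to $H_n$. Replacing $z_j$ by $H_n$ changes each value by at most $d(H_n)$, so for all $Q\in B$,

$$H_nQ_j^--\epsilon-2d(H_n)\le H_nQ\le H_nQ_j^++\epsilon+2d(H_n).\tag{6}$$

Subtract $H_nQ_0$, which is defined whether or not $Q_0\in\mathcal Q_0$. Whichever center was nearest, we obtain

$$\sup_{Q\in B}|H_n(Q-Q_0)|\le\epsilon+2d(H_n)+\sum_{j=1}^N\sum_{s\in\{-,+\}}|H_n(Q_j^s-Q_0)|.\tag{7}$$

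For nonrandom $f$, we have $E|H_nf|^2=\operatorname{Var}(f(W))\le\|f\|_2^2$. Each of the $2N$ summands in (7) thus has expectation at most $\epsilon/N$. Combining this with (5) and $P^*(Q_n\notin B)\to0$ yields

$$\limsup_nE^*\big[1\wedge|H_n(Q_n-Q_0)|\big]\le\epsilon+4\epsilon+2\epsilon=7\epsilon.$$

Since $\epsilon$ was arbitrary, Markov's inequality completes the proof. □

**Proof of Lemma 3.** A constant cancels from a difference of averages, which proves (A). For the other parts, expanding the squares shows that for real $u$ and $v$,

$$\frac{u^2}{p}+\frac{v^2}{1-p}=(u-v)^2+\frac{((1-p)u+pv)^2}{p(1-p)}.\tag{8}$$

Applied to the last two terms of (3), this gives

$$MSE(Q)=\sigma^2(Q)+\mu^2+\frac{(c_0-E[Q(W)])^2}{p(1-p)}.$$

Together with (A), this proves (B). Taking $Q=0$ in (B) gives the equivalence in (C), and the conclusion of (C) follows from

$$\sigma^2(Q)+\mu^2\le MSE(Q)\le MSE(c_0)=\sigma^2(0)+\mu^2.$$

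For (D), every $Q\in\mathcal Q$ satisfies

$$\sigma^2(Q_1)+\mu^2\le MSE(Q_1+c_1)\le\min_cMSE(Q+c)=\sigma^2(Q)+\mu^2.$$

For (E), let $Z=(1-p)Y_T+pY_C$, so that $Q^\star(W)=E[Z|W]$. Apply (8) to the centered versions of $Y_T-Q(W)$ and $Y_C-Q(W)$, and take expectations:

$$\sigma^2(Q)=\operatorname{Var}(Y_T-Y_C)+\frac{\operatorname{Var}(Z-Q(W))}{p(1-p)}.$$

Since $Z-Q^\star(W)$ is uncorrelated with every square integrable function of $W$,

$$\sigma^2(Q)=\sigma^2(Q^\star)+\frac{\operatorname{Var}(Q^\star(W)-Q(W))}{p(1-p)}\ge\sigma^2(Q^\star).$$

Finally, independence of $\Delta$ from $(W,Y_T,Y_C)$ gives $E[Y|\Delta=1,W]=E[Y_T|W]$, $E[Y|\Delta=0,W]=E[Y_C|W]$ and $E[Y^\star|W,Y_T,Y_C]=Z$. These yield the other two descriptions of $Q^\star$. □
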